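\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{A short proof for optimal stopping on semi-Markov processes\\ with finite horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main results of Chen, Guo and Liao on stopping a
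semi-Markov process at its jump epochs over a finite horizon. For nonnegative measurable costs, and
under their regularity assumption, value iteration converges to the value function and a hitting time
is optimal. If the cost rate is bounded and the probability of a jump within the horizon is bounded
away from one, an explicit number of iterations yields an $\eps$-optimal hitting time. All three
statements follow from one identity and the fact that the stopping sets of the iterates are nested.
The proof needs no auxiliary decision process, no separate verification argument and no contraction
estimate. It also gives a smaller error bound, which does not involve the terminal cost.

\medskip\noindent
\emph{Keywords:} value iteration; hitting time; Snell envelope; error bound.

\noindent
2020 Mathematics Subject Classification: Primary 60G40; Secondary 60K15, 90C40.
\end{abstract}

\section{Introduction}

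Optimal stopping asks when a random system should be halted so that an expected cost is least. The
martingale approach in discrete time goes back to Snell \cite{Sn52}; general accounts are given by
Chow et al.\ \cite{CRS71}, Shiryaev \cite{Sh78} and Ferguson \cite{Fe}. For semi-Markov processes
(SMPs), whose sojourn times need not be constant or exponential, the discounted infinite-horizon
problem was studied by Boshuizen \& Gouweleeuw \cite{BG93} and by Chen et al.\ \cite{CGLa}.

The finite-horizon problem was solved by Chen, Guo \& Liao \cite{CGL}. Their main results are the
convergence of value iteration and the optimality of a hitting time, both under a regularity
assumption, and the construction of an $\eps$-optimal hitting time under additional bounds on the
costs and the kernel \cite[Theorems 4.3--4.5]{CGL}. Following an idea in B\"auerle \& Rieder
\cite{BR11}, they encode the problem as a semi-Markov decision process (SMDP). This requires an
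extension of the theory of Huang \& Guo \cite{HG11} to terminal costs, and a proof that policies and
stopping times can be converted into each other at equal cost.

The SMDP can be avoided by regarding the pair (remaining time, state) as a discrete-time Markov chain
and arguing as in dynamic programming with nonnegative costs (Strauch \cite{St66}; Bertsekas \& Shreve
\cite{BS78}). This is the shortest standard route known to us. Written out, it still has four parts,
all of which also occur in \cite{CGL}:
\begin{itemize}
\item[(1)] an induction showing that the iterates are below the cost of every stopping rule;
\item[(2)] a second induction, based on the optimality equation, verifying the optimal rule;
\item[(3)] a contraction estimate for the differences of successive iterates;
\item[(4)] a third induction, which adds up the one-step errors of the approximate rule.
\end{itemize}
We replace these by a single identity, Lemma \ref{lem}. Because the stopping sets of the iterates are
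nested, the remainder term of the identity vanishes at the candidate optimal time for all iterates at
once, and this gives both convergence and optimality. The identity also shows that, of two rules which
stop only in the optimal stopping set, the earlier is at least as good. So the approximate rule is at
least as good as the rule obtained by backward induction over $n$ jumps, and the latter loses at most
the running cost after the $n$th jump. Beyond conditioning, only the monotone convergence theorem is
used. We obtain \cite[Theorems 4.3--4.5]{CGL} in full, and the last of them without assuming that the
terminal cost is bounded. The results of \cite{CGL} on SMDPs are neither used nor reproved.

The ingredients are classical. The remaining time is used as a variable in \cite{HG11,CGL}. Lemma
\ref{lem} is the Doob decomposition, in expectation, of the Snell envelope of an $n$-step problem, and
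approximation by such problems is standard \cite{CRS71,Fe,Sh78}. The analogous process and nested sets
appear, for instance, in the recent work of Saarinen \& Taipale \cite[Section 3]{ST26} on stopping at
Erlang epochs. The approximate rule is a rolling horizon policy, and error bounds for such policies in
Markov control are given by Hern\'andez-Lerma \& Lasserre \cite{HL90}. Our contribution is the
arrangement of the argument, in particular the comparison in Proposition \ref{prop} that takes the
place of (3) and (4).

Section 2 sets up the problem, Section 3 proves the identity, and Section 4 derives the three theorems
and the resulting algorithm.

\section{The stopping problem on semi-Markov processes}

\noindent{\bf Notation.} We write $\NN=\{0,1,\ldots\}$, $\RR_+=[0,\infty)$, $a^+=\max\{a,0\}$,
$a\wedge b=\min\{a,b\}$, $\lceil a\rceil=\min\{n\in\NN:n\geq a\}$ and $\inf\emptyset=\infty$. The
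supremum norm is $\|\cdot\|$. Expectations and conditional expectations are taken only of nonnegative
variables, and may be infinite.

\medskip
The model is that of \cite{CGL}. Let $E$ be a Borel space and $Q(\dd t,\dd y|x)$ a stochastic kernel
on $\RR_+\times E$ given $E$. Write $Q(t,B|x)$ for the mass of $[0,t]\times B$, and suppose that
$Q(0,E|x)=0$ for all $x$. On the canonical space, $X_k$ is the state after $k$ jumps, $T_{k+1}$ is the
sojourn time in that state, $S_0=0$, $S_k=T_1+\cdots+T_k$ and
$\F_k=\sigma(X_0,T_1,X_1,\ldots,T_k,X_k)$. Under $\PP_x$ we have $X_0=x$ and
\begin{equation}\label{law}
\PP_x(T_{k+1}\leq t,\ X_{k+1}\in B\mid\F_k)=Q(t,B|X_k).
\end{equation}

\begin{assumption}\label{ass}
For some $\delta,\eta>0$ we have $\sup_{x\in E}Q(\delta,E|x)\leq1-\eta$.
\end{assumption}

Under this assumption, successive conditioning in \eqref{law} gives
\begin{equation}\label{reg}
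\EE_x\big[e^{-S_k}\big]\leq\rho^k,\qquad\text{where }\rho:=1-\eta+\eta e^{-\delta}<1.
\end{equation}
Hence $S_k$ increases strictly to $S_\infty=\infty$ almost surely, and we ignore the exceptional null
set. The SMP is defined by $X(t)=X_k$ for $S_k\leq t<S_{k+1}$.

Let $\Gamma$ be the set of $(\F_k)$-stopping times with values in $\NN\cup\{\infty\}$. Fix measurable
functions $c,g:E\to\RR_+$, the cost rate and the terminal cost, and a horizon $T>0$. (When $T=0$ all
costs vanish and there is nothing to prove.) For $(s,x)\in[0,T]\times E$ and $\tau\in\Gamma$, put
\[
R^s_\tau:=\int_0^{S_\tau\wedge s}c(X(t))\,\dd t+g(X(S_\tau))\one_{\{S_\tau<s\}},
\]
\[
V^\tau(s,x):=\EE_x[R^s_\tau],\qquad V^*(s,x):=\inf_{\tau\in\Gamma}V^\tau(s,x).
\]

\begin{defn}
Let $\eps>0$. We call $\tau\in\Gamma$ \emph{$T$-optimal} if $V^\tau(T,\cdot)=V^*(T,\cdot)$ on $E$, and
\emph{$\eps$-$T$-optimal} if $V^\tau(T,\cdot)\leq V^*(T,\cdot)+\eps$ on $E$.
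\end{defn}

\section{On the value iterates}

Assumption \ref{ass} is in force in this section. For Borel $u:[0,T]\times E\to[0,\infty]$, define the
Borel functions
\begin{align*}
\HH u(s,x)&:=c(x)\int_0^s\big(1-Q(t,E|x)\big)\,\dd t+\int_{[0,s]\times E}u(s-t,y)\,Q(\dd t,\dd y|x),\\
\GG u(s,x)&:=\HH u(s,x)\wedge g(x).
\end{align*}
Let $\bar g(s,x):=g(x)\one_{\{s>0\}}$. Since $\HH u(0,x)=0$, we have $\GG u=\HH u\wedge\bar g$. The
value iterates are $V_0:=0$ and $V_{n+1}:=\GG V_n$. As $\GG$ is monotone,
\[
0=V_0\leq V_1\leq\cdots\leq V_\infty:=\lim_{n\to\infty}V_n\leq\bar g .
\]
The stopping sets $D_n:=\{V_n=\bar g\}$, $1\leq n\leq\infty$, are therefore nested:
\begin{equation}\label{nest}
\{0\}\times E\subset D_1\subset D_2\subset\cdots\subset D_\infty .
\end{equation}
For $1\leq n<\infty$, the function $\Delta_n:=\HH V_{n-1}-V_n$ is well defined because $V_n$ is finite.
It is \emph{nonnegative, and it vanishes outside $D_n$}.

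Now fix $(s,x)\in[0,T]\times E$; the dependence on $s$ is suppressed below. Let
\[
Z_k:=\big((s-S_k)^+,X_k\big),\qquad \tau_n:=\inf\{k\in\NN:Z_k\in D_n\}\in\Gamma\quad(1\leq n\leq\infty),
\]
and set $u(Z_\infty):=0$ for every function $u$. For $n\in\NN$ and $0\leq k\leq\infty$, let
\[
C_k:=\int_0^{S_k\wedge s}c(X(t))\,\dd t,\qquad
M^n_k:=C_{k\wedge n}+V_{(n-k)^+}(Z_k),\qquad
M_k:=C_k+V_\infty(Z_k).
\]
Since $R^s_\tau=C_\tau+\bar g(Z_\tau)$, these definitions and \eqref{nest} give, as $n\to\infty$,
\begin{equation}\label{path}
M^n_\tau\uparrow M_\tau\leq R^s_\tau\quad(\tau\in\Gamma),\qquad\text{and}\qquad
M_{\tau_m}=R^s_{\tau_m}\quad(1\leq m\leq\infty).
\end{equation}

\begin{lem}\label{lem}
Under Assumption \ref{ass}, for every $n\in\NN$ and $\tau\in\Gamma$,
\begin{equation}\label{id}
\EE_x[M^n_\tau]=V_n(s,x)+\EE_x\Big[\sum_{0\leq k<\tau\wedge n}\Delta_{n-k}(Z_k)\Big].
\end{equation}
In particular, $\EE_x[M_\tau]\leq\EE_x[M_\sigma]$ whenever $\tau,\sigma\in\Gamma$ and $\tau\leq\sigma$.
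\end{lem}

\begin{proof}
Let $k<n$ and $r:=(s-S_k)^+$. Then
\[
C_{k+1}=C_k+c(X_k)\int_0^r\one_{\{T_{k+1}>t\}}\,\dd t,\qquad Z_{k+1}=\big((r-T_{k+1})^+,X_{k+1}\big).
\]
By \eqref{law}, and because $V_{n-k-1}(0,\cdot)=0$,
\[
\EE_x[M^n_{k+1}\mid\F_k]=C_k+\HH V_{n-k-1}(Z_k)=M^n_k+\Delta_{n-k}(Z_k).
\]
Integrate over $\{\tau>k\}\in\F_k$ and add $\EE_x[M^n_\tau\one_{\{\tau\leq k\}}]$ to both sides:
\[
\EE_x[M^n_{\tau\wedge(k+1)}]=\EE_x[M^n_{\tau\wedge k}]+\EE_x\big[\one_{\{\tau>k\}}\Delta_{n-k}(Z_k)\big].
\]
Using this for $k=0,\ldots,n-1$ in turn gives \eqref{id}, since $M^n_0=V_n(s,x)$ and
$M^n_{\tau\wedge n}=M^n_\tau$. Only nonnegative terms were added, so no integrability is needed. The
right side of \eqref{id} is nondecreasing in $\tau$, and the last assertion follows by monotone
convergence as $n\to\infty$.
\end{proof}

\section{Optimal stopping times and their computation}

Theorems \ref{thm1} and \ref{thm2} below are \cite[Theorems 4.3 and 4.4]{CGL}, and Theorem \ref{thm3}
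contains \cite[Theorem 4.5]{CGL}.

\begin{thm}[Value iteration]\label{thm1}
Under Assumption \ref{ass}, $V_n\uparrow V^*$ and $V^*=\GG V^*$ on $[0,T]\times E$.
\end{thm}

\begin{proof}
By \eqref{id} and \eqref{path}, $V_n(s,x)\leq\EE_x[M^n_\tau]\leq V^\tau(s,x)$ for every $n$ and $\tau$,
so $V_\infty\leq V^*$. Before time $\tau_\infty$ the sequence $(Z_k)$ avoids all the sets in
\eqref{nest}, so for $\tau=\tau_\infty$ the sum in \eqref{id} is zero for every $n$. By \eqref{path}
and monotone convergence,
\begin{equation}\label{opt}
V^*(s,x)\leq V^{\tau_\infty}(s,x)=\lim_{n\to\infty}\EE_x[M^n_{\tau_\infty}]=V_\infty(s,x)\leq V^*(s,x).
\end{equation}
Thus $V^*=V_\infty$, and monotone convergence in $V_{n+1}=\GG V_n$ gives $V^*=\GG V^*$.
\end{proof}

\begin{thm}[Optimal stopping time]\label{thm2}
Under Assumption \ref{ass}, let $D^*:=\{(s,x)\in(0,T]\times E:V^*(s,x)=g(x)\}$ and
\[
\tau^*:=\inf\{k:(T-S_k,X_k)\in D^*\}\wedge\inf\{k:S_k\geq T\}.
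\]
Then $\tau^*$ is $T$-optimal, and $\PP_x(\tau^*<\infty)=1$ for every $x\in E$.
\end{thm}

\begin{proof}
Since $D_\infty=D^*\cup(\{0\}\times E)$, the time $\tau^*$ is $\tau_\infty$ for $s=T$. It is
$T$-optimal by \eqref{opt}, and almost surely finite because $S_k\to\infty$.
\end{proof}

We turn to the times $\tau_n$ with $n$ finite, which require only $n$ iterations.

\begin{prop}\label{prop}
Under Assumption \ref{ass}, for $1\leq n<\infty$ and $(s,x)\in[0,T]\times E$,
\begin{equation}\label{err}
V_n(s,x)\leq V^*(s,x)\leq V^{\tau_n}(s,x)\leq V_n(s,x)+\EE_x\Big[\int_{S_n\wedge s}^{s}c(X(t))\,\dd t\Big].
\end{equation}
\end{prop}

\begin{proof}
Only the last inequality remains to be shown. Consider the stopping time
\[
\sigma:=\inf\{k<n:Z_k\in D_{n-k}\}\in\{0,\ldots,n-1,\infty\}.
\]
The sum in \eqref{id} vanishes at $\sigma$, so $\EE_x[M^n_\sigma]=V_n(s,x)$. If $\sigma<n$, then
$V_{n-\sigma}(Z_\sigma)=\bar g(Z_\sigma)=V_\infty(Z_\sigma)$, so $M_\sigma=M^n_\sigma$. If
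$\sigma=\infty$, then $M_\sigma=M^n_\sigma+(C_\infty-C_n)$. Finally, $\tau_n\leq\sigma$ by
\eqref{nest}. Hence \eqref{path} and Lemma \ref{lem} give
\[
V^{\tau_n}(s,x)=\EE_x[M_{\tau_n}]\leq\EE_x[M_\sigma]\leq V_n(s,x)+\EE_x[C_\infty-C_n].\qedhere
\]
\end{proof}

\begin{thm}[$\eps$-optimal stopping time]\label{thm3}
Let $c$ be bounded and $\beta:=\sup_{x\in E}Q(T,E|x)<1$. Given $\eps>0$, choose any $N\in\NN$ with
\begin{equation}\label{N}
T\|c\|\beta^{N+1}\leq\eps,
\end{equation}
and let $D^\eps:=\{(s,x)\in(0,T]\times E:\GG V_N(s,x)=g(x)\}$ and
\[
\tau^\eps:=\inf\{k:(T-S_k,X_k)\in D^\eps\}\wedge\inf\{k:S_k\geq T\}.
\]
\begin{itemize}
\item[\rm(a)] The stopping time $\tau^\eps$ is $\eps$-$T$-optimal.
\item[\rm(b)] If $g(x)-\GG V_N(s,x)>\eps$ for every $(s,x)\in((0,T]\times E)\setminus D^\eps$, then
$\tau^\eps=\tau^*$, so $\tau^\eps$ is $T$-optimal.
\end{itemize}
\end{thm}

\begin{proof}
Assumption \ref{ass} holds with $\delta=T$ and $\eta=1-\beta$. Put $n:=N+1$, so that $\GG V_N=V_n$ and
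$D_n=D^\eps\cup(\{0\}\times E)$. For every $(s,x)$, the last term of \eqref{err} is at most
\begin{equation}\label{tail}
T\|c\|\,\PP_x(S_n<T)\leq T\|c\|\,\PP_x(T_1\leq T,\ldots,T_n\leq T)\leq T\|c\|\beta^n\leq\eps .
\end{equation}
Since $\tau^\eps$ is $\tau_n$ for $s=T$, part (a) follows from \eqref{err}. Under the condition in (b),
\eqref{err} gives $V^*\leq V_n+\eps<g$ on $((0,T]\times E)\setminus D^\eps$, so $D^*\subset D^\eps$. The
reverse inclusion holds by \eqref{nest}, and so $\tau^\eps=\tau^*$.
\end{proof}

\begin{rem}
In \cite[Theorem 4.5]{CGL} the function $g$ is also bounded, and the number of iterations is
\[
N_\eps=\left\lceil\frac{\log(\eps(1-\beta))-\log(T\|c\|+\|g\|+1)}{\log\beta}\right\rceil .
\]
For $0<\beta<1$ this gives $(T\|c\|+\|g\|+1)\beta^{N_\eps}\leq\eps(1-\beta)$, so $N=N_\eps$ satisfies
\eqref{N}. For $\beta=0$ every $N$ does. The condition used there for (b), that the infimum of
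$g-\GG V_N$ over $((0,T]\times E)\setminus D^\eps$ exceeds $\eps$, implies ours. That theorem is thus a
special case of Theorem \ref{thm3}.
\end{rem}

\begin{rem}
The condition $\beta<1$ can be replaced by Assumption \ref{ass}. Indeed, \eqref{reg} and Markov's
inequality give $\PP_x(S_n<T)\leq e^T\rho^n$. Using this bound in \eqref{tail} proves (a) and (b) for
bounded $c$ and any $N$ with $T\|c\|e^T\rho^{N+1}\leq\eps$.
\end{rem}

Under the hypotheses of Theorem \ref{thm3}, the algorithm of \cite{CGL} takes the following form.

\medskip\noindent{\bf Algorithm (an $\eps$-$T$-optimal stopping time)}
\begin{itemize}\setlength{\itemindent}{1.5em}
\item[\it Step 1.] Find the least $N\in\NN$ satisfying \eqref{N}.
\item[\it Step 2.] Starting from $V_0=0$, compute $V_{k+1}=\GG V_k$ for $k=0,\ldots,N$.
\item[\it Step 3.] Stop at the first $k$ for which $S_k\geq T$ or $V_{N+1}(T-S_k,X_k)=g(X_k)$.
\end{itemize}
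By \eqref{err} and \eqref{tail}, the expected cost of this rule and the value $V^*(T,x)$ both lie
between $V_{N+1}(T,x)$ and $V_{N+1}(T,x)+\eps$.

\end{document}
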